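# ADDING TAXA CAN REMOVE THE BOTTLENECKS OF SPR MARKOV CHAINS FOR BAYESIAN INFERENCE OF PHYLOGENY

Claude

*Autonomous unpublished manuscript*

Mossel and Vigoda found a mixture of two five-leaf trees on which phylogenetic Markov chains need time exponential in the number of characters. They asked whether every larger mixture that contains their example is also slow. We show that the answer is no for the SPR and TBR chains on tree topologies, already with 22 leaves. More generally, no finite example can force these chains to be slow. Under a symmetric mutation model, such as CFN or Jukes–Cantor, every mixture of two or more trees, with arbitrary positive edge lengths and weights, can be extended to any sufficiently large number $n$ of taxa so that the mixing time is polynomial in $n$ and does not grow with the number of characters. This holds with high probability, for regular priors, once there are enough characters. The added taxa are placed by design, differently in different trees. Four further taxa make the mixing time exponential again. Our upper bounds do not cover chains that use only NNI moves.

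## 1. Introduction

Bayesian phylogenetic programs sample trees by running a Markov chain, and their output can be trusted only after the chain has mixed. Mossel and Vigoda [8, 9] proved that mixing can take exponentially long in the number of characters when the data come from two conflicting trees. Their example has five leaves.

Real data sets have many more taxa, so it matters whether such a bottleneck survives inside a larger tree. This is the second problem of [9, Remark 2]: if the two generating trees induce the five-leaf example on some set of five taxa, must the mixing time be exponential? There is reason to expect so. A move on the large tree induces at most one move on the five taxa, so the chain must still pass through the poorly supported five-leaf topologies. A positive answer would allow slow mixing to be certified by inspecting a few taxa.

We show that no such certificate exists for chains that use subtree pruning and regrafting. Given any mixture, we attach new taxa to its trees, leaving the distribution of the old taxa unchanged, so that every topology but one has a strictly better neighbor. The new taxa lie along a path through the product of the generating trees, with slowly increasing spacing. Each is therefore slightly closer to its predecessor than to its successor, and this asymmetry removes all spurious local optima.

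The closest earlier work is by Štefankovič and Vigoda. In [11] they proved slow mixing of the NNI chain for five-leaf mixtures with a common topology. In [12] they proved fast mixing of an SPR chain for data from a single tree with very short edges, given a number of characters exponential in the number of taxa. Bottlenecks in real data were studied by Whidden and Matsen [13]. We know of no earlier fast mixing theorem for data from conflicting trees. Adding taxa to improve accuracy, rather than running time, is an old idea; see, for example, [5].

Both [9] and [12] work in a limit where likelihood reduces to parsimony, a connection that goes back to Felsenstein [3]. Our 22-leaf example uses this limit too. The general theorem cannot use it, because the given edge lengths are fixed. There we combine the edge exchange that underlies the structural EM algorithm of Friedman, Ninio, Pe'er and Pupko [4] with a Peierls-type estimate for the ancestral states.

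### 1.1. Formal statement of results for the binary model

Write $\Omega$ for the set of unrooted binary trees whose leaves are a set $X$ of $n$ taxa. In the Cavender–Farris–Neyman (CFN) model, one vertex receives a uniform state in $\{0,1\}$, and the state changes across each edge $e$ independently with probability $p_e\in[0,1/2]$. The states at the leaves form a *character* $\sigma$, whose probability is denoted $\Pr(\sigma\mid T,\mathbf p)$.

Given characters $D_1,\dots,D_N$ and a prior density $\Psi$, the posterior distribution $\pi$ on $\Omega$ is proportional to
$$w(T)=\int\prod_{j=1}^N\Pr(D_j\mid T,\mathbf p)\,\Psi(T,\mathbf p)\,d\mathbf p .$$
As in [9], the prior is *$\varepsilon$-regular* if $\Psi\ge\varepsilon$ everywhere. We may and do assume $\varepsilon\le 1/e$.

Deleting an edge $\{r,v\}$ leaves two components. We call the one containing $r$ a *subtree*, with *root* $r$ and *stem* $\{r,v\}$. An SPR move detaches a subtree with its stem and attaches the stem to an edge of the remaining tree. A tree bisection and reconnection (TBR) move may also reroot the subtree first. Nearest-neighbor interchanges (NNI) are special SPR moves.

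The Metropolis chains of [9] propose such a move by choosing the edges involved uniformly. They accept the new tree $T'$ with probability $\min\{1,w(T')/w(T)\}$. The mixing time $T_{\rm mix}$ is the first time at which the chain is within total variation distance $1/4$ of $\pi$ from every start.

Let $T_1=((12),3),(45)$ and $T_2=((15),3),(24)$. Write $T_h(a,a^2)$ for $T_h$ with probability $a$ on the internal edges and $a^2$ on the others. For small $a$, Theorem 1 of [9] gives $T_{\rm mix}\ge c\varepsilon e^{cN}$, with high probability, on data from the equal mixture of these two trees.

**Theorem 1.** *Let $n\ge22$, and let $a>0$ be sufficiently small in terms of $n$. There are binary trees $T_1',T_2'$ on $n$ leaves, with edge probabilities in $(0,1/2)$, that induce $T_1(a,a^2)$ and $T_2(a,a^2)$ on the leaves $1,\dots,5$, and there are constants $C,c>0$, with the following property.*

*Suppose that the prior is $\varepsilon$-regular and that $N\ge C\log(1/\varepsilon)$ characters are drawn independently from the equal mixture of $T_1'$ and $T_2'$. Then, with probability at least $1-e^{-cN}$, the Metropolis SPR and TBR chains satisfy*
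$$T_{\rm mix}\le C .$$

**Remark 2.** In this example the posterior concentrates on one tree. Its restriction to the five original taxa is $((13),2),(45)$, which is neither $T_1$ nor $T_2$. That mixtures can support a wrong topology is well known [7, 11].

### 1.2. Symmetric mutation models and general mixtures

Fix an alphabet $\mathcal A$ of size $q\ge2$, and put $\bar p=1-1/q$. In the symmetric model the initial state is uniform. Across an edge $e$, the state changes with probability $p_e\in[0,\bar p]$ to a uniformly chosen different state. The cases $q=2$ and $q=4$ are the CFN and Jukes–Cantor models. An edge of length $\ell$ has probability
$$f(\ell)=\bar p\,(1-e^{-\ell/\bar p}),\qquad\text{so that}\qquad \ell-\ell^2\le f(\ell)\le\ell. \tag{1}$$

**Definition 3.** A *mixture* on a set $S$ of at least three taxa consists of $k\ge2$ binary trees $\Gamma_1,\dots,\Gamma_k$ on $S$, with positive finite edge lengths, and positive weights $\omega_1,\dots,\omega_k$ that sum to one. A character is generated on $\Gamma_h$ with probability $\omega_h$. An *extension* is a mixture on a larger set of taxa, with the same weights, whose trees induce $\Gamma_1,\dots,\Gamma_k$ on $S$, edge lengths included.

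Inference always fits a single tree, as in Section 1.1. Our upper bound uses little about the chain.

**Definition 4.** A Markov chain on $\Omega$ is an *$\eta$-SPR chain* if it is reversible with respect to $\pi$ and has the following property. Whenever $T'$ is an SPR neighbor of $T$ with $w(T')\ge w(T)$, the chain moves from $T$ to a tree of weight at least $w(T')$ with probability at least $\eta$.

The Metropolis SPR chain and the heat-bath SPR chain of [12] qualify with $\eta=1/(8n^2)$. The Metropolis TBR chain qualifies with $\eta=1/(8n^3)$. Combining any of these with other reversible moves in fixed proportions changes $\eta$ by a constant factor.

### 1.3. Statement of the general theorems

The *caterpillar* of an ordering $x_1,\dots,x_n$ is the tree in which every set $\{x_i,\dots,x_n\}$, $i\ge2$, is the taxon set of a subtree.

**Theorem 5.** *Fix a symmetric model, a mixture on $S$ and an ordering of $S$. There is a constant $C$ such that, for every sufficiently large $n$, the mixture has an extension to $n$ taxa with the following property.*

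*Let $0<\eta\le1$ and $b=Cn^3/\eta$. Suppose that the prior is $\varepsilon$-regular and that $N\ge b^7\log(1/\varepsilon)$ characters are drawn independently from the extension. Then, with probability at least $1-e^{-N/b^6}$:*

1. *every $\eta$-SPR chain has $T_{\rm mix}\le b$;*
2. *$\pi(T^*)\ge1-e^{-N/b}$ for a fixed tree $T^*$ whose restriction to $S$ is the caterpillar of the given ordering.*

*The total length added to the generating trees can be made arbitrarily small.*

In particular, the Metropolis SPR chain mixes in $O(n^5)$ steps, however large $N$ is. In the other direction, the example of [9] can be planted in any mixture.

**Theorem 6.** *Under a symmetric model, every mixture has an extension by four taxa for which the following holds with some $c>0$. For an $\varepsilon$-regular prior and all sufficiently large $N$, with probability at least $1-e^{-cN}$, every chain on $\Omega$ that has stationary distribution $\pi$ and makes at most one TBR move per step satisfies $T_{\rm mix}\ge e^{cN}$.*

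Applying the two theorems in turn gives the following.

**Corollary 7.** *Under a symmetric model with regular priors, every mixture begins an infinite sequence of successive extensions on which, with high probability, the mixing times of the Metropolis SPR and TBR chains are alternately bounded in $N$ and exponential in $N$.*

**Remark 8.** Theorem 5 is an existence statement, and the number of taxa that our proof needs is very large. It does not concern taxa added at random. Like Theorem 1, it concerns chains on topologies, with the edge probabilities integrated out.

## 2. Proofs of the theorems

Section 2.1 reduces fast mixing to the absence of spurious local optima. Section 2.2 proves Theorems 1 and 6. Sections 2.3 and 2.4 prove Theorem 5 and do not depend on Section 2.2.

### 2.1. From the likelihood to the mixing time

**Definition 9.** Let $\mu$ be the distribution of a character. Put
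$$L(T,\mathbf p)=\mathbf E_\mu\log\Pr(\sigma\mid T,\mathbf p),\qquad L(T)=\max_{\mathbf p}L(T,\mathbf p).$$
We say that $\mu$ is *$\gamma$-unimodal with mode $T^*$* if every $T\ne T^*$ has an SPR neighbor $T'$ with $L(T')\ge L(T)+\gamma$.

Taking every $p_e=\bar p$ shows that $-n\log q\le L(T)\le0$. Raising $p_e$ to $\max\{p_e,\xi\}$ multiplies each transition probability by at least $1-\xi$. Hence, for $\xi\le1/2$,
$$\Pr(\sigma\mid T,\mathbf p\vee\xi)\ge e^{-4n\xi}\Pr(\sigma\mid T,\mathbf p). \tag{2}$$

**Lemma 10.** *Let $\zeta\le1/n$ be sufficiently small in terms of $q$. If the prior is $\varepsilon$-regular and $N\ge\zeta^{-7}\log(1/\varepsilon)$, then, with probability at least $1-e^{-N\zeta^6}$,*
$$|N^{-1}\log w(T)-L(T)|\le\zeta\qquad\text{for all }T\in\Omega.$$

*Proof.* Let $\xi=\zeta/(16n)$. On the box $[\xi,\bar p]^{2n-3}$, the log-likelihood of a character has absolute value $O(n\log(1/\zeta))$. It changes by at most $\zeta/8$ when each $p_e$ changes by at most $\xi^2$.

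Take a grid of mesh $\xi^2$ in this box for every tree. There are $\exp(O(n\log(1/\zeta)))$ grid points in all. At each one, Hoeffding's inequality shows that the average log-likelihood is within $\zeta/8$ of its mean, except with probability $2\exp(-\Omega(N\zeta^5))$. So, with the stated probability, the average is within $3\zeta/8$ of $L(T,\mathbf p)$ throughout all the boxes.

The upper bound now follows from (2). For the lower bound, (2) gives a cube of side $\xi^2$ in the box on which $L(T,\mathbf p)\ge L(T)-3\zeta/8$. Its prior mass is at least $\varepsilon\xi^{4n}\ge e^{-N\zeta/4}$. □

**Lemma 11.** *Suppose that $\mu$ is $\gamma$-unimodal with mode $T^*$, where $0<\gamma\le1$. Let $b\ge C_qn/(\eta\gamma)$, where $C_q$ is a sufficiently large constant. If the prior is $\varepsilon$-regular and $N\ge b^7\log(1/\varepsilon)$, then, with probability at least $1-e^{-N/b^6}$, every $\eta$-SPR chain has $T_{\rm mix}\le b$, and $\pi(T^*)\ge1-e^{-N/b}$.*

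*Proof.* Apply Lemma 10 with $\zeta=1/b$, and write $\widehat L=N^{-1}\log w$. The values of $\widehat L$ lie in an interval of length $A_0=n\log q+2$.

From any $T\ne T^*$, the chain increases $\widehat L$ by at least $\gamma/2$ with probability at least $\eta$. By reversibility, its transition matrix satisfies
$$P^t(T,T')\le w(T')/w(T)\qquad\text{for all }t.$$
So it decreases $\widehat L$ by more than $\zeta$ with probability at most $|\Omega|e^{-N\zeta}$. Since $|\Omega|\le(2n)^n$, the expected increase in one step is at least
$$\eta\gamma/2-\zeta-A_0|\Omega|e^{-N\zeta}\ge\eta\gamma/4 .$$
By optional stopping, the expected time to reach $T^*$ is at most $4A_0/(\eta\gamma)$. Thus $T^*$ is reached within $\lfloor b\rfloor$ steps with probability at least $7/8$.

Following improving moves shows that $L(T^*)\ge L(T)+\gamma$ for all $T\ne T^*$. Therefore
$$\sum_{T\ne T^*}w(T)/w(T^*)\le|\Omega|e^{-N\gamma/2}\le e^{-N/b}\le 1/16.$$
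This sum bounds both $1-\pi(T^*)$ and $1-P^t(T^*,T^*)$, for every $t$. Both claims follow. □

### 2.2. Mixtures with short edges

For a bipartition $c$ of the leaves of a tree $T$, let $\operatorname{par}_c(T)$ be the least number of edges whose deletion separates the two parts. The next lemma is the parsimony estimate of [9] and [12, Lemma 2], in a form that allows a fixed background.

**Lemma 12.** *Let $X=S\cup Z$ with $S\cap Z=\{s\}$. Let $\mu$ depend on a parameter $a\to0$, with a fixed marginal of full support on $S$. Suppose that, for each bipartition $c$ of $Z$, the restriction $\sigma_Z$ takes exactly two values and induces $c$ with probability $\alpha_ca+O(a^2)$. Suppose also that it takes more than two values with probability $O(a^2)$.*

*Let $L^*$ be the largest value of $L$ for trees on $S$, with $L^*=-\log q$ if $S=\{s\}$. Put $A(T)=\sum_c\alpha_c\operatorname{par}_c(T|_Z)$. Then*
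$$L(T)\le L^*-(A(T)+o(1))\,a\log(1/a).$$
*Equality holds if $S=\{s\}$. It also holds if $T$ is formed from an optimal tree on $S$ and any tree on $Z$ by identifying their leaves $s$ and attaching $s$ to the resulting vertex.*

*Proof.* Write $\Pr$ for $\Pr(\cdot\mid T,\mathbf p)$. We have
$$L(T,\mathbf p)=\mathbf E_\mu\log\Pr(\sigma_S)+\mathbf E_\mu\log\Pr(\sigma_Z\mid\sigma_S).$$
The first term is at most $L^*$, and the second is at most $0$. For the upper bound we may assume that $L(T,\mathbf p)\ge L^*-A(T)a\log(1/a)$. Then the first term is bounded below, so $\Pr(\sigma_S)=\Omega(1)$ for all $\sigma_S$. The second term is at least $-O(a\log(1/a))$.

Let $\theta=\Pr(\sigma_Z\text{ is not constant})$. Under $\mu$, each value of $\sigma_S$ occurs together with a constant $\sigma_Z$ with probability $\Omega(1)$. These characters alone show that the second term is at most $-\Omega(\theta)$. Hence $\theta=O(a\log(1/a))$.

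Every edge of $T|_Z$ has probability at most $\theta$. So, if $\sigma_Z$ induces $c$, then
$$\Pr(\sigma_Z\mid\sigma_S)=O(\Pr(\sigma_Z))=O\big(\theta^{\operatorname{par}_c(T|_Z)}\big).$$
Summing the contributions of these characters gives the upper bound.

For equality, use the optimal probabilities on the tree on $S$, probability $a$ on the edges of the tree on $Z$, and probability $0$ on the new edge to $s$. Given $\sigma_S$, the constant pattern on $Z$ then has probability $1-O(a)$. A pattern inducing $c$ has probability $\Omega(a^{\operatorname{par}_c(T|_Z)})$, and every pattern consistent with $\sigma(s)$ has probability $\Omega(a^{|Z|})$. □

*Proof of Theorem 6.* Choose an old taxon $s$ to play the part of leaf $3$, and call the new taxa $1,2,4,5$. Let $Z$ consist of these five. In each $\Gamma_h$, attach a subtree consisting of two cherries at distance $a^2$ from $s$. The cherries are $\{1,2\},\{4,5\}$ in $\Gamma_1$ and $\{1,5\},\{2,4\}$ in all other trees. For $h=1,2$, the stems of the cherries have length $a/\omega_h$. All other new edges have length $a^2$.

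Lemma 12 applies with $\alpha_c=1$ for the four bipartitions that split off these pairs, and $\alpha_c=0$ otherwise. Let $\Omega_h=\{T:T|_Z=T_h\}$ for $h=1,2$, and let $\Omega_0$ consist of the remaining trees. Then $A=6$ on $\Omega_1\cup\Omega_2$. Any other five-leaf tree has at most one of the four pairs as a cherry, so $A\ge7$ on $\Omega_0$.

Each of $\Omega_1$ and $\Omega_2$ contains a tree for which Lemma 12 gives equality. Fix a small $a$. By Lemma 10, with the required probability, $\pi(\Omega_0)\le e^{-\Omega(N)}\pi(\Omega_h)$ for $h=1,2$.

A TBR move on $T$ changes $T|_Z$ by at most one TBR move [1], and $T_1,T_2$ are not TBR neighbors [9]. So the stationary flow out of $\Omega_h$ is at most $\pi(\Omega_0)$. Choose $h$ with $\pi(\Omega_h)\le1/2$. The bottleneck inequality [6, Theorem 7.4] gives $T_{\rm mix}\ge\pi(\Omega_h)/(4\pi(\Omega_0))$. □

We turn to Theorem 1. Identify the path formed by the two internal edges of $T_h$ with $[0,2]$. A taxon attached to this path in both trees is then described by a point of $[0,2]^2$. The original taxa are
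$$1=(0,0),\quad 2=(0,2),\quad 3=(1,1),\quad 4=(2,2),\quad 5=(2,0).$$
They lie on the spiral
$$(1,1)\to(1,0)\to(0,0)\to(0,2)\to(2,2)\to(2,0).$$

Divide its five sides into $n-17,\,4,\,5,\,4,\,3$ equal gaps. The gap lengths are then at most $1/5$ on the first side, and $1/4$, $2/5$, $1/2$, $2/3$ on the others. Move the interior division points slightly so that the gaps increase strictly along the whole spiral. Call the resulting points $x_1,\dots,x_n$, and let $g_i=\|x_i-x_{i-1}\|_1$.

In the $\ell_1$ metric, the spiral has two properties.

- On two consecutive sides, both coordinates are monotone, so distance equals arc length.
- The distance between two nonconsecutive sides exceeds the sum of their largest gaps. Indeed, the third and fifth sides are at distance $2$. Every other such pair includes one of the first two sides and is at distance at least $1>1/4+2/3$.

An *embedding* of $T\in\Omega$ places its leaves at $x_1,\dots,x_n$ and its internal vertices anywhere in the plane. Let $\operatorname{len}(T)$ be the least total $\ell_1$ length of an embedding.

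**Lemma 13.** *Every tree other than the caterpillar of $x_1,\dots,x_n$ has an SPR neighbor with strictly smaller $\operatorname{len}$.*

*Proof.* We use the intervals of Farris [2]. If the outer end of the stem of a subtree $U$ is placed at $y$, then the least length of $U$ with its stem is a constant plus $\operatorname{dist}(y,\Phi_U)$, where $\Phi_U$ is a box. An optimal position for the root of $U$ is the point of $\Phi_U$ nearest to $y$. For a leaf, $\Phi_U$ is its position. Otherwise, in each coordinate, $\Phi_U$ is the intersection of the intervals of the two children if they meet, and the closed interval between them if they do not. These facts follow by induction, one coordinate at a time.

Suppose that $T$ has no shorter SPR neighbor. Call a subtree $U$ avoiding $x_1$ *ordered* if its taxa are $x_i,\dots,x_j$ for some $i\le j$, and each $\{x_l,\dots,x_j\}$, $i\le l\le j$, is the taxon set of a subtree. For such a $U$, the recursion gives $x_i\in\Phi_U$, and $\Phi_U\subseteq[x_i,x_{i+1}]$ if $j>i$. In any optimal embedding, the outer end $y$ of its stem satisfies
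$$\operatorname{dist}(y,\Phi_U)\le g_i, \tag{3}$$
since otherwise regrafting $U$ at $x_{i-1}$ would shorten the tree.

We show by induction on size that every subtree avoiding $x_1$ is ordered. This holds for leaves. Consider a subtree whose children $U$ and $V$ are ordered, with taxa $x_i,\dots,x_j$ and $x_l,\dots,x_m$, where $j<l$. By (3),
$$\operatorname{dist}(\Phi_U,\Phi_V)\le g_i+g_l .$$
So the two boxes lie on the same side or on consecutive sides, and their distance is an arc length.

If $j=i$, this distance is $g_{i+1}+\dots+g_l$. Since the gaps increase, $l=i+1$, and the union is ordered.

If $j>i$, the distance is at least $g_{i+2}+\dots+g_l$. This forces $l=i+2$ and $j=i+1$. Then $\Phi_U=[x_i,x_{i+1}]$, and the box of the union is $[x_{i+1},x_{i+2}]$. Some optimal embedding therefore puts the root of $U$ at $x_{i+1}$. The edge to $x_i$ then has length $g_{i+1}>g_i$, which contradicts (3) for the leaf $x_i$. □

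*Proof of Theorem 1.* For each $x_i$ that is not an original taxon, attach a new leaf to $T_h(a,a^2)$ at the point given by the $h$th coordinate of $x_i$. Give the new edge probability $a^2$. Shift the attachment points by lengths $O(a^2)$ so that they are distinct interior points of edges. This defines $T_h'$.

Lemma 12 applies with $Z=X$. If $y<y'$ are consecutive values of one coordinate among the $x_i$, they contribute $(y'-y)/2$ to $\alpha_c$, where $c$ is the bipartition given by a threshold between them. The least length of an embedding in a line is the integral, over all thresholds, of the parsimony score of the threshold bipartition. This is the usual binary coding of ordered characters [2, 10]. Hence $A(T)=\operatorname{len}(T)/2$.

By Lemmas 12 and 13, for every sufficiently small $a$, the distribution is $\gamma$-unimodal for some $\gamma>0$. Lemma 11 completes the proof. The mode has the original taxa in the order $3,1,2,4,5$, which gives Remark 2. □

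### 2.3. A criterion for unimodality

Let $\mu$ be any distribution on $\mathcal A^X$, where $X=\{x_1,\dots,x_n\}$ and $n\ge4$. Put
$$d(x,y)=\mu(\sigma(x)\ne\sigma(y)),\qquad \delta_i=d(x_{i-1},x_i)\quad(2\le i\le n),\qquad \delta_1=\delta_2 .$$
We say that *gap $i$ changes* if $\sigma(x_{i-1})\ne\sigma(x_i)$.

**Definition 14.** For an integer $R\ge2$ and a number $\kappa\ge1$, the distribution $\mu$ is *$(R,\kappa)$-graded* if:

(a) $(1+R\kappa\delta_i)\delta_i\le\delta_{i+1}\le(1+1/R)\delta_i$ for $2\le i<n$;

(b) $d(x_i,x_j)\ge\frac12\min\{|i-j|,R\}\max\{\delta_i,\delta_j\}$ for $i\neq j$;

(c) gaps $i$ and $j$ both change with probability at most $\kappa\delta_i\delta_j$ when $0<|i-j|\le R$;

(d) $0<\delta_n^2\le\delta_1\le n^{-1/2}$.

**Proposition 15.** *There is an $R$, depending only on $q$, such that every $(R,\kappa)$-graded distribution is $\delta_1^2$-unimodal. Its mode is the caterpillar of $x_1,\dots,x_n$.*

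Throughout this subsection, constants, including those in $O(\cdot)$, depend only on $q$. We choose $R$ last, large in terms of finitely many such constants. By (a),
$$\kappa\delta_i\le2R^{-2},\qquad \delta_j\le3\delta_i\quad\text{if }|i-j|\le R. \tag{4}$$
Put $\gamma=\delta_1^2$ and $\xi=\delta_1^5$. By (d), for all $i$,
$$\gamma\le\delta_i^2,\qquad \delta_i^{10}\le\xi\le\delta_i,\qquad 4n\xi\le\gamma. \tag{5}$$

Fix a tree $T$ that has no SPR neighbor $T'$ with $L(T')\ge L(T)+\gamma$. We must show that $T$ is the caterpillar.

Let $\mathbf p$ maximize $L(T,\cdot)$ over $[\xi,\bar p]^{2n-3}$. By (2) and (5), $L(T,\mathbf p)\ge L(T)-\gamma$. Draw the leaf states from $\mu$, and then draw the internal states from their conditional distribution under $(T,\mathbf p)$. Call the joint distribution $\nu$. The formula
$$d(u,v)=\nu(\sigma(u)\ne\sigma(v))$$
extends $d$ to a pseudometric on all vertices of $T$. For an edge $e=\{u,v\}$, write $d_e=d(u,v)$.

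The first lemma is the structural EM step of [4], restricted to one edge.

**Lemma 16.** *For every edge $e$, the probability $p_e$ is the point of $[\xi,\bar p]$ nearest to $d_e$. Moreover, if a subtree has root $u$ and stem $\{u,v\}$, and $z$ is a vertex outside it with $d(u,z)\le1/8$, then*
$$d(u,v)\le d(u,z)+2\gamma .$$

*Proof.* Put $c(d,p)=-d\log\frac p{q-1}-(1-d)\log(1-p)$. Let $G$ be any spanning tree on the vertices of $T$, with edge probabilities $p'_e\in[\xi,\bar p]$. Define $L(G,\mathbf p')$ using the marginal on $X$ of the symmetric model on $G$. Jensen's inequality, applied to the internal states given the leaves, yields
$$L(G,\mathbf p')-L(T,\mathbf p)\ge\sum_{e\in T}c(d_e,p_e)-\sum_{e\in G}c(d_e,p'_e). \tag{6}$$
Taking $G=T$ shows that $p_e$ minimizes $c(d_e,\cdot)$ on $[\xi,\bar p]$. This is the first claim.

Let $\varphi(d)=\min_{p\in[\xi,\bar p]}c(d,p)$. Its derivative is $\log((q-1)(1-p)/p)$ at the minimizing $p$. So $\varphi$ is nondecreasing, with slope at least $\log3>1$ on $[0,1/4]$.

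Suppose that the second claim fails. Then $z\ne v$, so $v$ is internal. Form $G$ from $T$ by replacing $\{u,v\}$ with $\{u,z\}$. Give the new edge its minimizing probability and keep the others. By (6),
$$L(G,\mathbf p')\ge L(T,\mathbf p)+\varphi(d(u,v))-\varphi(d(u,z))>L(T,\mathbf p)+2\gamma\ge L(T)+\gamma .$$
The same leaf distribution arises on $T$ or on an SPR neighbor of $T$. To see this, prune the subtree, suppress $v$, and regraft on an edge at $z$, with probability $0$ between the new vertex and $z$. This contradicts the choice of $T$. □

Put $\lambda_e=p_e/((q-1)(1-p_e))\le1$. Given the leaves, the $\nu$-probability of a configuration is proportional to the product of $\lambda_e$ over the edges whose ends disagree. In the next estimate, one boundary edge costs only a constant factor, however small its probability is.

**Lemma 17.** *Let $B$ be a set of internal vertices. Partition the edges leaving $B$ into a single edge $e_0$, a nonempty set $F$ and a set $F'$. Consider the event that the outer ends of all edges in $F$ have a common state, and that no vertex of $B$ has this state. Its $\nu$-probability is at most*
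$$q^{|B|+1}\prod_{e\in F}\lambda_e\prod_{e\in F'}\lambda_e^{-1}.$$

*Proof.* Given $\sigma$ in the event, form $\sigma'$ by giving all of $B$ the common state. This map preserves the leaves and is at most $q^{|B|}$-to-one. We have
$$\nu(\sigma)\le\nu(\sigma')\,\lambda_{e_0}^{-\mathbf 1\{\sigma'\text{ disagrees on }e_0\}}\prod_{e\in F}\lambda_e\prod_{e\in F'}\lambda_e^{-1}.$$
The factor for $e_0$ has $\nu$-expectation at most $1+d_{e_0}/\lambda_{e_0}$. By Lemma 16, either $d_{e_0}\le p_{e_0}$ or $\lambda_{e_0}=1$. In both cases this expectation is at most $q$. □

Let $C_0=2^{14}$ and $C_1=6C_0$. Call an edge *short* if, for some $j$, both of its ends are within $C_0\delta_j$ of $x_j$. Call a subtree short if all of its edges are short, not counting its stem. For any constant $t$ with $2(t+C_0)<R$, we have two facts.

(G1) If $d(x_i,x_j)\le t\delta_i$, then $|i-j|\le2t$.

(G2) If $d(u,x_i)\le t\delta_i$, then every short edge $e$ at $u$ has $d_e\le C_1\delta_i$, and hence $\lambda_e=O(\delta_i)$.

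Fact (G1) follows from (b). For (G2), let $x_j$ witness that $e$ is short. Then $d(x_i,x_j)\le(t+C_0)\max\{\delta_i,\delta_j\}$. So $|i-j|<R$ by (b), and $d_e\le2C_0\delta_j\le C_1\delta_i$ by (4). The bound on $\lambda_e$ follows from Lemma 16 and (5).

Say that a vertex is *near* $x_i$ if it is within $10C_1\delta_i$ of $x_i$. We now show that the root of a short subtree agrees with the nearby taxa of that subtree, up to an error of second order. This holds whatever the rest of the tree looks like.

**Lemma 18.** *There is a constant $J$ with the following property. Let $V$ be a short subtree whose root $r$ is near $x_i$. Let $W$ be the set of taxa $x_j$ in $V$ with $|j-i|\le J$. Then $W$ is nonempty, and*
$$\nu\big(\sigma\text{ is constant on }W\text{ and }\sigma(r)\text{ differs from this constant}\big)=O(\delta_i^2).$$

*Proof.* The claim is trivial if $V$ is a single leaf, so assume that it is not. Depth in a subtree means the number of edges from its root.

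By (G1) and (G2), for every constant $H\ge1$, a short subtree has at most
$$4(C_0+HC_1)+1\le5C_1H \tag{7}$$
taxa at depth at most $H$.

Let $D$ be the least positive integer with $2^{D+1}>5C_1(2D+1)$. We claim that every short subtree has a taxon at depth at most $D$. A minimal counterexample would have $2^{D+1}$ vertices at depth $D+1$, each with a taxon at most $D$ levels below it. This contradicts (7).

Put $M=40C_1$ and $H=22M$, so that $H\ge D$. Truncate $V$ at depth $H$. Each leaf of the truncated tree has its own taxon at most $D$ levels below it. By (7), the truncated tree has at most $10C_1(H+D)\le20C_1H$ vertices. Hence some level $l$ with $H/2<l\le H$ contains at most $M$ vertices.

Take $J=2(10+H)C_1$. By (G1) and (G2), $W$ contains all taxa of $V$ at depth at most $H$. In particular, it is nonempty.

Suppose that all of $W$ has state $\alpha$ and that $\sigma(r)\ne\alpha$. Among the vertices of $V$ at depth less than $l$ whose state is not $\alpha$, let $B$ be the connected component of $r$. It consists of internal vertices, so $|B|+2$ edges leave it. Let $e_0$ be the stem of $V$, let $F'$ consist of the edges from $B$ to level $l$, and let $F$ consist of the rest. The outer ends of the edges in $F$ have state $\alpha$.

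If $F'$ is empty, then $|F|=|B|+1\ge2$. Otherwise $|B|\ge l$ and $|F'|\le M$, so
$$|F|-10|F'|=|B|+1-11|F'|\ge l+1-11M\ge2 .$$
Edges of $F$ have $\lambda_e=O(\delta_i)$ by (G2). All edges have $\lambda_e\ge\delta_i^{10}/q$ by (5). Lemma 17 therefore bounds the probability of each possible $B$ by $O(\delta_i^2)$. The number of possible sets $B$ is bounded by a constant. □

The next lemma is where the growth of the gaps is needed.

**Lemma 19.** *Every edge of $T$ is short.*

*Proof.* Every edge is the stem of a subtree avoiding $x_1$. Suppose that the claim fails, and let $U$ be a minimal such subtree whose stem is not short. Then $U$ itself is short. Let $x_i$ be its taxon of least index, so that $i\ge2$ and $x_{i-1}\notin U$. Write $\delta=\delta_i$.

Let $x_i=v_0,v_1,\dots,v_m$ be the path to the root of $U$, and let $\{v_m,v_{m+1}\}$ be the stem. As long as $d(v_j,x_{i-1})\le1/8$ and $j\le m$, Lemma 16 gives
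$$d(v_j,v_{j+1})\le d(v_j,x_{i-1})+2\gamma. \tag{8}$$
Thus $d(v_j,x_{i-1})+2\gamma$ at most doubles at each step. It follows that $d(v_j,x_{i-1})\le2^{j+1}\delta$ for $j\le\min\{m+1,12\}$. If $m\le11$, both ends of the stem are within $C_0\delta$ of $x_i$, contrary to its choice. Hence $m\ge12$, and in particular $i<n$.

For $1\le j\le12$, let $V_j$ be the subtree hanging off the path at $v_j$, and let $r_j$ be its root. Each $V_j$ is short, each $r_j$ is near $x_i$, and all taxa of $V_j$ have index greater than $i$.

Let $\mathcal E$ be the event that gap $i+1$ changes and no gap with index in $[i+2,i+J]$ does. By (c),
$$\mu(\mathcal E)\ge\delta_{i+1}-O(\kappa\delta^2).$$
By Lemma 18, on $\mathcal E$ all twelve roots $r_j$ have the state $\alpha=\sigma(x_{i+1})$, apart from an event of probability $O(\delta^2)$.

Suppose that they do, but that $\sigma(v_1)\ne\alpha$. Take the largest $t\le12$ such that none of $v_1,\dots,v_t$ has state $\alpha$. Apply Lemma 17 with $B=\{v_1,\dots,v_t\}$ and $e_0=\{v_0,v_1\}$.

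- If $t<12$, let $F$ consist of the stems of $V_1,\dots,V_t$ and the edge $\{v_t,v_{t+1}\}$. The bound is $O(\delta^{t+1})$.
- If $t=12$, let $F$ consist of the twelve stems, and let $F'$ consist of $\{v_{12},v_{13}\}$. The bound is $O(\delta^{12-10})$.

So on $\mathcal E$ we have $\sigma(v_1)=\alpha\ne\sigma(x_i)$, apart from an event of probability $O(\delta^2)$. Combining this with (8) for $j=0$ gives
$$\delta_{i+1}-O(\kappa\delta^2)\le d(x_i,v_1)\le\delta+2\delta^2 .$$
But $\delta_{i+1}\ge\delta+R\kappa\delta^2$ by (a). This is a contradiction for large $R$. □

**Lemma 20.** *Let $V$ and $V'$ be subtrees whose roots $r$ and $r'$ are near $x_j$. Suppose that all taxa of $V$ have index at least $j$, and all taxa of $V'$ have index at most $j$. Then*
$$d(r,r')\ge d(r,x_j)+d(x_j,r')-O(\kappa\delta_j^2).$$

*Proof.* By (c), at most one gap within $J$ places of $x_j$ changes, except with probability $O(\kappa\delta_j^2)$. When at most one changes, the taxa within $J$ places on one side of $x_j$ all agree with $x_j$. Both subtrees are short by Lemma 19. So Lemma 18 shows that $\sigma(x_j)$ differs from both $\sigma(r)$ and $\sigma(r')$ with probability $O(\kappa\delta_j^2)$. Twice this probability bounds $d(r,x_j)+d(x_j,r')-d(r,r')$. □

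*Proof of Proposition 15.* We show by downward induction that $\{x_i,\dots,x_n\}$ is the taxon set of a subtree for all $i\ge3$. This holds for $i=n$.

Assume it for all indices from $i$ to $n$, where $i\ge4$, and write $\delta=\delta_i$. Let $V$ be the subtree on $\{x_i,\dots,x_n\}$, with root $r$ and stem $\{r,y\}$. The vertex $r$ is $x_i$ or is adjacent to it. So $r$ and $y$ are near $x_{i-1}$, by Lemma 19 and (G2). Apply Lemma 20 to $V$ and its complementary subtree, and Lemma 16 to $V$. We obtain
$$d(r,x_{i-1})+d(x_{i-1},y)-O(\kappa\delta^2)\le d(r,y)\le d(r,x_{i-1})+2\gamma .$$
Hence $d(x_{i-1},y)=O(\kappa\delta^2)$. Let $y'$ be the neighbor of $x_{i-1}$. Lemma 16, applied to the leaf $x_{i-1}$ with $z=y$, gives $d(x_{i-1},y')=O(\kappa\delta^2)$ as well.

If $y'=y$, the induction step is complete. Otherwise, consider the two subtrees that hang off the path from $r$ to $x_{i-1}$ at $y$ and at $y'$. They are disjoint, and their taxa have index at most $i-2$. One of them does not contain $x_{i-2}$. Let $u$ be its root, and let $y''\in\{y,y'\}$ be the vertex to which it is attached. Then $u$ is near $x_{i-2}$. By Lemma 16,
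$$d(u,x_{i-1})\le d(u,y'')+O(\kappa\delta^2)\le d(u,x_{i-2})+O(\kappa\delta^2).$$
Lemma 20, applied to the leaf $x_{i-1}$ and this subtree with $j=i-2$, gives
$$d(u,x_{i-1})\ge d(u,x_{i-2})+\delta_{i-1}-O(\kappa\delta^2).$$
Thus $\delta_{i-1}=O(\kappa\delta^2)$, which contradicts (4) for large $R$. Hence $y'=y$, and $T$ is the caterpillar. □

### 2.4. Construction of the extension

*Proof of Theorem 5.* Let $s_1,\dots,s_m$ be the given ordering of $S$. Put $\omega=\min_h\omega_h$ and $\kappa=2/\omega$. Take $R$ from Proposition 15, and put $K=(R+1)\kappa$. In this proof, asymptotic notation refers to $n\to\infty$ with the mixture fixed.

*The path.* Regard each $\Gamma_h$ as a metric space, with the mutation process running continuously along its edges. A point $z\in\Gamma_1\times\dots\times\Gamma_k$ describes a taxon that is attached at $z_h$ in $\Gamma_h$, for now by an edge of length zero. The old taxon $s$ is the point $(s,\dots,s)$. Two such taxa differ with probability
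$$d(z,z')=\sum_h\omega_hf\big(\operatorname{dist}_{\Gamma_h}(z_h,z_h')\big).$$

Travel from $(s_j,\dots,s_j)$ to $(s_{j+1},\dots,s_{j+1})$ in $k$ segments. On the $h$th segment, only the $h$th coordinate moves, from $s_j$ to $s_{j+1}$ at speed $1/\omega_h$. Doing this for $j=1,\dots,m-1$ gives a path $z(t)$, $0\le t\le\Lambda$. It visits the old taxa at times $0=\tau_1<\dots<\tau_m=\Lambda$.

The path is injective. The endpoints of the segments are distinct tuples of leaves. At an interior point of a segment, exactly one coordinate is not a leaf, which identifies $h$. Since $k\ge2$, there is another coordinate, and it identifies $j$.

Let $\Delta>0$ be smaller than $\omega/4$ and smaller than the duration of every segment. Consecutive segments move different coordinates. So, by (1),
$$|t-t'|-|t-t'|^2/\omega\le d(z(t),z(t'))\le|t-t'|\qquad\text{if }|t-t'|\le\Delta. \tag{9}$$
By injectivity and compactness, there is a $\Delta'>0$ such that
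$$d(z(t),z(t'))\ge\Delta'\qquad\text{if }|t-t'|\ge\Delta. \tag{10}$$

*The spacing.* Let
$$\psi(t)=1+(n-1)\frac{1-e^{-Kt}}{1-e^{-K\Lambda}}+Q_n(t).$$
Here $Q_n$ is a polynomial of degree less than $m$. Its values at the $\tau_j$ lie in $[0,1)$ and are chosen to make every $\psi(\tau_j)$ an integer. Thus $\psi(0)=1$ and $\psi(\Lambda)=n$. By Lagrange interpolation, $Q_n$ and its first two derivatives are $O(1)$ on $[0,\Lambda]$. Hence, uniformly in $t$,
$$\psi'=\Theta(n),\qquad \psi''=-(K+o(1))\psi'.$$

Put $t_i=\psi^{-1}(i)$ and $x_i=z(t_i)$ for $1\le i\le n$. These taxa include the old ones, in the given order. Let $g_i=t_i-t_{i-1}$. Since $(\psi^{-1})''=(K+o(1))((\psi^{-1})')^2$, we have, uniformly in $i$,
$$g_i=\Theta(1/n),\qquad g_{i+1}-g_i=(K+o(1))g_i^2. \tag{11}$$

*The four conditions.* We check that the bounds of Definition 14 hold strictly for large $n$. By (9), $g_i-g_i^2/\omega\le\delta_i\le g_i$. So $\delta_i=\Theta(1/n)$, which gives (d).

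By (11), $\delta_{i+1}/\delta_i\to1$ and
$$\delta_{i+1}-\delta_i\ge(K-1/\omega+o(1))g_i^2>R\kappa\delta_i^2 .$$
This gives (a).

For (b), note that (11) implies
$$|t_i-t_j|\ge(1-o(1))\min\{|i-j|,R\}\max\{\delta_i,\delta_j\}.$$
If $|t_i-t_j|\le\Delta$, then $d(x_i,x_j)\ge\frac34|t_i-t_j|$ by (9), which suffices. Otherwise (10) applies, and $\Delta'>R\delta_n$ for large $n$.

For (c), let $0<|i-j|\le R$. Gaps $i$ and $j$ lie within two consecutive segments. So in each $\Gamma_h$ they project to paths, possibly of length zero, that share at most one point. In a symmetric model, changes along such paths are independent. Let $f_{hi}$ and $f_{hj}$ be their probabilities. Both gaps change with probability
$$\sum_h\omega_hf_{hi}f_{hj}\le\frac1\omega\Big(\sum_h\omega_hf_{hi}\Big)\Big(\sum_h\omega_hf_{hj}\Big)=\frac{\delta_i\delta_j}\omega<\kappa\delta_i\delta_j .$$

*Conclusion.* Move the attachment points of the new taxa slightly, to distinct interior points of edges, and give the new edges small positive lengths. The trees are now binary, with positive edge lengths, and they still induce $\Gamma_1,\dots,\Gamma_k$ on $S$. The distribution $\mu$ varies continuously, so it remains $(R,\kappa)$-graded if the perturbation is small enough. The added length is as small as we wish.

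By Proposition 15, $\mu$ is $\gamma$-unimodal with $\gamma=\Theta(n^{-2})$. Its mode is the caterpillar of $x_1,\dots,x_n$, which restricts to the caterpillar of $s_1,\dots,s_m$. Lemma 11, with $b=Cn^3/\eta$, proves the theorem. □

## 3. Future directions

The question of Mossel and Vigoda remains open for chains that use only NNI moves. Lemma 16 regrafts a subtree at a vertex that is close in the pseudometric $d$ but may be far away in the current tree, and we have no substitute for this step using NNI moves. It would also be useful to have upper bounds for chains that keep the edge lengths in their state.

We have not tried to minimize the number 22 in Theorem 1. What is the least number of taxa for which the five-leaf bottleneck can disappear? For a general mixture, our construction needs a number of taxa exponential in the length $\Lambda$ of the path, and we do not know whether this is necessary.

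Finally, our new taxa are placed deliberately. The bottleneck may still be inherited with high probability when taxa are attached at random.
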